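# A SHORT PROOF OF THE RATE OF CONVERGENCE FOR RANDOMLY INDEXED SUMS AND SEQUENTIAL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Fotopoulos's normal approximation theorem for sums of independent random variables with finite third moments, taken up to a random index which may depend on the summands. The original argument uses two regularity properties of the Lyapunov ratios $L_n$ which are not listed among its hypotheses, and an example shows that the statement is false if they are simply omitted. We prove the theorem under the listed hypotheses with $L_n$ replaced by an envelope $\Lambda_n$. Under the two regularity properties this gives all the original rates.

*Key words and phrases.* Random central limit theorem, Berry–Esseen inequality, Hausdorff metric, Lindeberg's method, recursive kernel estimator.

## 1. Introduction

The purpose of this note is to simplify the proof of the main theorem of Fotopoulos [3], which bounds the uniform distance between the law of a normed random sum and the standard normal law. The question arises in sequential density estimation, where Carroll [2] proved asymptotic normality, and Isogai [4] and Basu and Sahoo [1] obtained rates. For identically distributed summands, Landers and Rogge [5] showed that no general rate exists if the limit $T$ of $T_n/n$ may depend arbitrarily on the summands. In [8] they found sharp rates when this dependence is controlled by the Hausdorff metric. Fotopoulos adapted their method to summands with different distributions. For such summands, a recent limit theorem of Tuong [12, Theorem 3.9] allows dependent indices without third moments, but gives no rate.

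Throughout, $U_1,U_2,\dots$ are independent random variables, $S_n=\sum_{j\le n}U_j$ and $F_n=\sigma(U_1,\dots,U_n)$. The indices $T_n$ are positive integer-valued random variables, and $T$ is a random variable with $T\ge c$ for a constant $c>0$. The dependence of $T$ on the summands is measured by
$$\rho(\sigma(T),F_n)=\sup_{A\in\sigma(T)}\ \inf_{B\in F_n}P(A\,\Delta\,B).$$
We put $[x]=\max\{1,\lfloor x\rfloor\}$ and $\lg_+x=\max\{1,\log x\}$, and write $I(A)$ for the indicator of $A$. The standard normal distribution function and density are $\Phi$ and $\varphi$. The letter $C$ denotes positive constants independent of $x$ and of all running indices, and $\asymp$ means that each side is $O$ of the other.

The dyadic approximation, the conditional use of the Berry–Esseen inequality, and the comparison of $S_{T_n}$ with a maximum and a minimum come from Landers and Rogge [6], [8], and are also used in [3]. Two changes shorten the argument.

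First, we approximate the index $[nT]$ itself rather than each event $\{[nT]=m\}$, and we work with the maximum and minimum from the start. One telescoping sum then covers both normings and the passage from $[nT]$ to $T_n$. In [3] these take three arguments, with four remainder terms and sums over both $m$ and the dyadic scales.

Second, the hardest step in [3] is to integrate $|S_k|$ over small events. It rests on a moderate deviation inequality, proved by truncation and exponential moments, and on a summation of tails taken from [6]. We replace both by Hölder's inequality and a Taylor expansion.

Apart from elementary facts, we quote only the Berry–Esseen inequality [10, p. 115] and Doob's inequality. For independent centred summands, in the notation of C1 below, they state that
$$\sup_x|P(S_n\le xs_n)-\Phi(x)|\le CL_n,\qquad E\max_{\nu\le n}S_\nu^2\le4s_n^2,$$
with an absolute constant $C$.

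Section 2 states the results and Section 3 proves them. Kernel estimators are treated in Section 4. Three short lemmas and the counterexample are proved in Section 5.

## 2. The Order of Normal Approximation for $S_{T_n}$

The conditions of [3] are as follows.

**C1:** $EU_j=0$ and $E|U_j|^3<\infty$. We set $\sigma_j^2=EU_j^2$, $s_n^2=\sum_{j\le n}\sigma_j^2$, $B_n^3=\sum_{j\le n}E|U_j|^3$ and $L_n=B_n^3/s_n^3$. Initial indices with $s_n=0$, if any, are disregarded.

**C2:** $s_nL_n\to\infty$.

**C3:** $P(|s_{T_n}^2s_{[nT]}^{-2}-1|>\varepsilon_n)=O(\varepsilon_n^{1/2})$, for constants $\varepsilon_n\ge L_n^2$.

**C4:** $\rho(\sigma(T),F_n)=O(s_n^{-\alpha}(\lg_+s_n)^\beta)$, where $0<\alpha\le1$ and $\beta\in\mathbf R$.

**C5:** $s_n=O(n^\gamma)$ and $L_n=O(n^{-\delta})$, where $0<\delta\le\gamma<1$ and $\gamma(1-\alpha)<\delta\le1/2$.

We estimate the distances for the two normings together:
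$$\Delta_n=\sup_x|P(S_{T_n}\le xs_{[nT]})-\Phi(x)|+\sup_x|P(S_{T_n}\le xs_{T_n})-\Phi(x)|.$$
For $y>0$ let
$$\delta_n(y)=\begin{cases}y,&\alpha=1,\ \beta<-3/2,\\ y\lg_+\lg_+s_n,&\alpha=1,\ \beta=-3/2,\\ y(\lg_+s_n)^{\beta+3/2},&\alpha=1,\ \beta>-3/2,\\ y^{1-\gamma(1-\alpha)/\delta}(\lg_+s_n)^{\beta+\alpha+1/2-\gamma(1-\alpha)},&\alpha<1.\end{cases}$$
Theorem 1 of [3] asserts that C1–C5 imply
$$\Delta_n=O(\varepsilon_n^{1/2})+O(\delta_n(L_n)).\tag{2.1}$$
Its proof also uses the inequalities
$$L_m\le CL_n\quad(m\ge[cn]),\qquad s_kL_k\le Cs_mL_m\quad(k\le m).\tag{R}$$
The first enters in (3.16) and (3.20) of [3]. The second enters in the last bound for $T_2$ in Lemma 4 there, for pairs with $L_k\ge2L_m$; for the other pairs it is automatic.

Both inequalities hold if C5 is read as giving exact orders, $s_n\asymp n^\gamma$ and $L_n\asymp n^{-\delta}$. If C5 is read only as a pair of upper bounds, then (2.1) can fail, as the Example in Section 5 shows. To cover both readings, put
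$$\Lambda_n=\sup_k\ L_k\min\{1,\ s_k/s_{[cn]}\}.$$

**Theorem 1.** *Under C1 and C3–C5,*
$$\Delta_n=O(\varepsilon_n^{1/2})+O(\delta_n(\Lambda_n)).\tag{2.2}$$
*If moreover $\Lambda_n=O(L_n)$, in particular if (R) holds, then (2.1) holds.*

The proof gives a sharper estimate at no extra cost. Let
$$\psi(s)=\begin{cases}1,&\alpha=1,\ \beta<-3/2,\\ \lg_+\lg_+s,&\alpha=1,\ \beta=-3/2,\\ (\lg_+s)^{\beta+3/2},&\alpha=1,\ \beta>-3/2,\\ s^{1-\alpha}(\lg_+s)^{\beta+\alpha/2},&\alpha<1.\end{cases}$$

**Theorem 2.** *Assume C1, C3, C4 and $L_n\to0$. Then, with $s=s_{[cn]}$,*
$$\Delta_n=O\big(\varepsilon_n^{1/2}+\Lambda_n+(s\Lambda_n)^{1/3}\psi(s)/s\big).\tag{2.3}$$

We add three remarks.

(i) Condition C2 is not needed. In particular, Theorem 2 covers the identically distributed setting of [8], where $\Lambda_n\asymp1/s\asymp n^{-1/2}$.

(ii) Suppose that $s_n\asymp n^\gamma$ and $L_n\asymp n^{-\delta}$ with $0<\delta<\gamma$, and that $\alpha=1$. Then the last term in (2.3) is $o(L_n)$, so the logarithmic factors in (2.1) can be omitted.

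(iii) The proofs hold for any filtration $(F_k)$ such that $U_k$ is $F_k$-measurable and $(U_j)_{j>k}$ is independent of $F_k$.

## 3. Proofs

We shall use the elementary inequalities
$$|\Phi(x+y)-\Phi(x)|\le|y|,\qquad|\Phi(\theta x)-\Phi(x)|\le C|\theta-1|\quad(\theta\ge1/2).\tag{3.1}$$

**Proof of Theorem 2.** Since $L_n\to0$ and $B_n$ is nondecreasing, $s_n\to\infty$. Since $(\sigma_n/s_n)^3\le L_n$, also $s_n/s_{n-1}\to1$. Hence the indices $k_i=\min\{k:s_k\ge2^i\}$ satisfy
$$2^i\le s_{k_i}\le C2^i\qquad(i\ge1).$$

Write $N=[nT]$, $\Lambda=\Lambda_n$ and $\varepsilon=\varepsilon_n$. We may assume that $\varepsilon\le1/4$, since $\Delta_n\le2$. Let $J$ be the largest integer with $2^J\le s/(\log s)^{1/2}$, and take $n$ so large that $J\ge1$ and $s_{k_J}\le s/2$. By the definition of $\Lambda$,
$$L_m\le\Lambda\quad(m\ge[cn]),\qquad B_{k_i}^3\le s_{k_i}^2\,s\Lambda\quad(i\le J),\qquad s\Lambda\ge s_{k_1}L_{k_1}>0.\tag{3.2}$$

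Let $D(m)=\{\nu:|s_\nu^2/s_m^2-1|\le\varepsilon\}$. Let $M_m$ stand either for $\max_{\nu\in D(m)}S_\nu$ throughout, or for $\min_{\nu\in D(m)}S_\nu$ throughout. We first estimate the distribution of $M_N/s_N$.

Put $p_i=2^{-\alpha i}i^\beta$ and $w_i=2^ip_i$. By Lemma 1 and C4, there are $F_{k_i}$-measurable indices $N_i\ge[cn]$ with $P(N_i\ne N)\le Cp_i$. Fix $x$ and set
$$Y_0=0,\qquad Y_i=I(M_{N_i}\le xs_{N_i})-\Phi(x)\quad(1\le i\le J).$$
Let $A_1=\Omega$ and $A_i=\{N_i\ne N_{i-1}\}$ for $i\ge2$. Then $A_i\in F_{k_i}$, $P(A_i)\le Cp_i$, and $Y_i-Y_{i-1}$ vanishes outside $A_i$.

Conditioning on $F_{k_i}$ fixes the indices in $Y_i$ and $Y_{i-1}$, so Lemma 2 applies to each. Using Lemma 3 and (3.2) in the second line, we obtain
$$\begin{aligned}|E(Y_i-Y_{i-1})|&\le C\,E\Big[I(A_i)\Big(\varepsilon^{1/2}+\Lambda+\frac{s_{k_i}+|S_{k_i}|}{s}\Big)\Big]\\ &\le Cp_i(\varepsilon^{1/2}+\Lambda)+\frac Cs\Big(i^{1/2}w_i+(s\Lambda)^{1/3}w_i^{2/3}\Big).\end{aligned}$$
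We sum over $i\le J$. The series $\sum p_i$ converges, $s\Lambda$ is bounded away from zero, and $P(N_J\ne N)\le Cp_J\le CJ^{1/2}w_J/s$ by the choice of $J$. Therefore
$$\sup_x|P(M_N\le xs_N)-\Phi(x)|\le C(\varepsilon^{1/2}+\Lambda)+\frac{C(s\Lambda)^{1/3}}s\sum_{i\le J}\big(i^{1/2}w_i+w_i^{2/3}\big).\tag{3.3}$$

The last sum is $O(\psi(s))$. Indeed, if $\alpha=1$ and $\beta<-3/2$, both $\sum i^{\beta+1/2}$ and $\sum i^{2\beta/3}$ converge. In the other cases $w_i\ge i^{-3/2}/C$, so $w_i^{2/3}\le Ci^{1/2}w_i$, and
$$\sum_{i\le J}i^{1/2}w_i=\sum_{i\le J}2^{(1-\alpha)i}i^{\beta+1/2}$$
has order $\lg_+J$, $J^{\beta+3/2}$ or $2^{(1-\alpha)J}J^{\beta+1/2}$, respectively. In each case this is the order of $\psi(s)$.

Finally, by C3, outside an event of probability $O(\varepsilon^{1/2})$ we have $T_n\in D(N)$, and hence $|s_{T_n}/s_N-1|\le\varepsilon$. There, for both $W=S_{T_n}/s_N$ and $W=S_{T_n}/s_{T_n}$,
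$$\max_{\nu\in D(N)}S_\nu\le(x-\varepsilon|x|)s_N\ \Longrightarrow\ W\le x\ \Longrightarrow\ \min_{\nu\in D(N)}S_\nu\le(x+\varepsilon|x|)s_N.$$
Now (3.3) and (3.1) give (2.3). ∎

**Proof of Theorem 1.** Since $s\Lambda_n$ and $\psi(s)$ are bounded away from zero, (2.3) gives
$$\Delta_n=O(\varepsilon_n^{1/2}+\Lambda_n\psi(s)).$$
By C5 and $s_n^3=B_n^3/L_n$, we have $n^{\delta/3}/C\le s_n\le Cn^\gamma$. Thus $\lg_+s\asymp\lg_+s_n$, which proves (2.2) for $\alpha=1$.

Let $\alpha<1$. By C5, $L_k\le Cs_k^{-\delta/\gamma}$ and $\min\{1,s_k/s\}\le(s_k/s)^{\delta/\gamma}$. Hence $\Lambda_n\le Cs^{-\delta/\gamma}$, that is,
$$s^{1-\alpha}\le C\Lambda_n^{-\gamma(1-\alpha)/\delta}.$$
Since $\gamma(1-\alpha)<1/2$, the power of the logarithm in $\psi$ is smaller than that in $\delta_n$. This proves (2.2).

The power of $y$ in $\delta_n(y)$ is positive, so (2.1) follows when $\Lambda_n=O(L_n)$. Under (R), we have $L_k\le CL_n$ for $k\ge[cn]$, and $L_ks_k/s\le CL_{[cn]}\le CL_n$ for $k<[cn]$. Thus (R) implies $\Lambda_n=O(L_n)$. ∎

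## 4. The Order of Normal Approximation for $f_{T_n}(t)$

Let $X_1,X_2,\dots$ be independent with common density $f$, and fix $t$. With $V_j=h_j^{-1}K((t-X_j)/h_j)$, the estimator of Wolverton and Wagner [14] is $f_m(t)=m^{-1}\sum_{j\le m}V_j$. Put $U_j=V_j-EV_j$ and $\hat f_m(t)=Ef_m(t)$. We use the following conditions.

**K:** $K$ is bounded and integrable, and $\int K(u)\,du=1$.

**H:** $h_j=j^{-\lambda}$, where $1/3<\lambda<1$.

**F:** $f$ is bounded, $f$ is continuous at $t$, and $f(t)>0$.

**Theorem 3.** *Assume K, H, F, C3 and C4, and let $d_n$ be either $s_{[nT]}$ or $s_{T_n}$. Then*
$$\sup_x\big|P\big(T_n(f_{T_n}(t)-\hat f_{T_n}(t))\le xd_n\big)-\Phi(x)\big|=O\big(\varepsilon_n^{1/2}+n^{-(1-\lambda)/2}+n^{-(3+\lambda)/6}\psi(n^{(1+\lambda)/2})\big).$$
*If also $f''$ exists and is bounded, $\int uK(u)\,du=0$ and $\int u^2|K(u)|\,du<\infty$, then $\hat f_{T_n}(t)$ may be replaced by $f(t)$.*

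**Proof.** The moment calculation is the usual one; see [3], [15]. The means $EV_j$ are bounded, and by dominated convergence
$$h_j^{r-1}E|V_j|^r\to f(t)\int|K(u)|^r\,du>0\qquad(r=2,3).$$
Hence $s_n\asymp n^{(1+\lambda)/2}$, $B_n^3\asymp n^{1+2\lambda}$ and $\Lambda_n\asymp L_n\asymp n^{-(1-\lambda)/2}$. Theorem 2 gives the first assertion.

Under the additional assumptions, Taylor's formula gives
$$m|\hat f_m(t)-f(t)|\le C\sum_{j\le m}j^{-2\lambda}\le C\sum_{j\le m}j^{\lambda-1}\le Cm^\lambda.$$
We may assume that $\varepsilon_n\le1/4$. Outside the event in C3 we then have $T_n\le C[nT]$ and $d_n\asymp s_{[nT]}$. So the change of centring moves the normed statistic by at most $Cn^{-(1-\lambda)/2}$, and (3.1) completes the proof. ∎

**Comment.** Take $\gamma=(1+\lambda)/2$ and $\delta=(1-\lambda)/2$. When $\gamma(1-\alpha)<\delta$, the proof of Theorem 1 shows that this bound is $O(\varepsilon_n^{1/2})+O(\delta_n(L_n))$, the order in Theorems 3 and 4 of [3]. The assumptions $f(t)>0$ and $\int u^2|K(u)|\,du<\infty$ are used implicitly there, in the variance estimate and in (4.9).

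## 5. Auxiliary Results

The first lemma is a form of an inequality of Landers and Rogge [7]. We prove it by the familiar device of averaging over signs.

**Lemma 1.** *Let $N$ be $\sigma(T)$-measurable with values in the integers $\{a,a+1,\dots\}$. For each $k$ there is an $F_k$-measurable $N'$, with values in the same set, such that $P(N'\ne N)\le4\rho(\sigma(T),F_k)$.*

**Proof.** Put $\pi_m=P(N=m\mid F_k)$, and let $N'$ be the least $m$ maximizing $\pi_m$. Then
$$P(N'\ne N)=E(1-\max_m\pi_m)\le E\Big(1-\sum_m\pi_m^2\Big).$$
For fixed signs $e_m=\pm1$ and any $B\in F_k$, the least squares property of conditional expectation gives
$$E\Big(1-\Big(\sum_me_m\pi_m\Big)^2\Big)=E\big(e_N-E(e_N\mid F_k)\big)^2\le E\big(e_N-(2I(B)-1)\big)^2=4P(\{e_N=1\}\,\Delta\,B).$$
So the left side is at most $4\rho(\sigma(T),F_k)$. Its average over independent symmetric signs is $E(1-\sum_m\pi_m^2)$. ∎

**Lemma 2.** *Assume C1, $s_n\to\infty$ and $0\le\varepsilon\le1/4$. Let $M_m$ be the maximum or the minimum of $S_\nu$ over $D(m)=\{\nu:|s_\nu^2/s_m^2-1|\le\varepsilon\}$. If $s_k\le s_m/2$, then for every $x$, almost surely,*
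$$|P(M_m\le xs_m\mid F_k)-\Phi(x)|\le C\Big(\varepsilon^{1/2}+L_m+\frac{s_k+|S_k|}{s_m}\Big).$$

**Proof.** Write $D(m)=\{l,\dots,r\}$ and $v^2=s_l^2-s_k^2$. Then $k<l\le m$ and
$$0\le1-v^2/s_m^2\le\varepsilon+s_k^2/s_m^2\le1/2.\tag{5.1}$$
We have $M_m=S_k+(S_l-S_k)+H$, where $H$ depends only on $U_{l+1},\dots,U_r$. By Doob's inequality,
$$E|H|\le2(s_r^2-s_l^2)^{1/2}\le3\varepsilon^{1/2}s_m.$$
Condition on $F_k$ and $H$, and apply the Berry–Esseen inequality to $S_l-S_k$. Since $B_l^3/v^3\le CL_m$,
$$\Big|P(M_m\le xs_m\mid F_k,H)-\Phi\Big(\frac{xs_m-S_k-H}{v}\Big)\Big|\le CL_m.$$
By (3.1) and (5.1), this value of $\Phi$ differs from $\Phi(x)$ by at most $C\{\varepsilon+(s_k+|S_k|+|H|)/s_m\}$. It remains to integrate over $H$, which is independent of $F_k$. ∎

The next proof uses Lindeberg's replacement method [9]. Sharp comparisons of the same kind for $E(S_k-y)_+^3$ are due to Tyurin [13] and Pinelis [11]; a crude one is enough here.

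**Lemma 3.** *Assume C1. If $p>0$ and $A$ is any event with $P(A)\le p$, then*
$$E[|S_k|I(A)]\le C\big\{s_k\,p\,(\lg_+p^{-1})^{1/2}+B_k\,p^{2/3}\big\}.$$

**Proof.** Put $u=(2\lg_+p^{-1})^{1/2}$ and $g(y)=(|y|-us_k)_+^3$. Since $g''$ is Lipschitz with constant $6$,
$$|g(y+h)-g(y)-hg'(y)-h^2g''(y)/2|\le|h|^3.$$
Let $G$ be standard normal, so that $E|G|^3<2$. Replace $U_1,\dots,U_k$ one at a time by independent centred normal variables with the same variances. The first two moments agree, so the $j$th replacement changes the expectation of $g$ of the sum by at most $E|U_j|^3+2\sigma_j^3\le3E|U_j|^3$.

Also $\varphi(y+u)\le e^{-u^2/2}\varphi(y)\le p\,\varphi(y)$ for $y\ge0$, whence $E(|G|-u)_+^3\le2p$. Thus
$$Eg(S_k)\le Eg(s_kG)+3B_k^3\le2ps_k^3+3B_k^3.$$
Since $|S_k|\le us_k+g(S_k)^{1/3}$, Hölder's inequality gives
$$E[|S_k|I(A)]\le us_kp+p^{2/3}(2ps_k^3+3B_k^3)^{1/3},$$
and the lemma follows. ∎

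We close by showing that C1–C5, read as upper bounds only, do not imply (2.1). This is not used in the proofs above.

**Example.** Call the indices $j=2^{2^i}$, $i\ge1$, exceptional. For these let $U_j=\pm j^{2/3}$ with equal probabilities. For all other $j$, let $U_j$ be centred normal with variance $j^{1/2}$. Then $s_n\asymp n^{3/4}$ and $n^{7/4}/C\le B_n^3\le Cn^2$. Take $T=2$, $T_n=2n$ and $\varepsilon_n=L_n^2$. Conditions C1–C5 hold with $\alpha=1$, $\beta=-2$, $\gamma=3/4$ and $\delta=1/4$, so (2.1) would give $\Delta_n=O(L_n)$.

Let $2n$ be exceptional. The earlier exceptional indices are at most $(2n)^{1/2}$, so $L_n$ and $L_{2n-1}$ are $O(n^{-1/2})$. Put $b=(2n)^{2/3}/s_{2n}$ and $e^h=((1+b)/(1-b))^{1/2}$, so that $h\asymp n^{-1/12}$. Conditioning on $U_{2n}$ and applying the Berry–Esseen inequality to $S_{2n-1}$, we get
$$P(S_{2n}\le s_{2n})=\tfrac12\{\Phi(e^h)+\Phi(e^{-h})\}+O(n^{-1/2}).$$
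The derivative of $\Phi(e^h)$ is $\varphi(1)\{1-h^2-\tfrac23h^3+O(h^4)\}$. Hence
$$P(S_{2n}\le s_{2n})-\Phi(1)=-\varphi(1)h^4/6+O(h^5)+O(n^{-1/2}).$$
For large $n$ in this subsequence, $\Delta_n\ge n^{-1/3}/C$, while $L_n=O(n^{-1/2})$. So (2.1) fails. Here it is the first inequality in (R) that is violated.
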